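# Sharp Limits on the Composition of Interface Simulation Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interface simulation distance of Černý, Chmelík, Henzinger and Radhakrishna measures how far one interface is from refining another. We study how much the distances between components reveal about the distance between their compositions. We assume that the component games are non-blocking, that substitutions involve only unshared actions of one component, and that penalties are integers of at most $W$. For the limit-average objective we give the optimal bound in terms of the component distances and the communication pattern. For the discounted objective we give a product bound and show that it is attained.

Our main result is a sharp threshold for components that share no action. Fix $W$ and a rational discount factor $\lambda$. If $(W+1)\lambda^2\le 1$, the distance between the compositions is computable in polynomial time, and if the inequality is strict it is a function of the component distances. If $(W+1)\lambda^2>1$, it is not such a function, and comparing it exactly with a rational number is EXPTIME-complete, even for deterministic components and two-state requirements.

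## 1 Introduction

Interface theories let a designer check a large system one component at a time. For interface automata [3], if each component refines its requirement, then the composition of the components refines the composition of the requirements. Černý, Chmelík, Henzinger and Radhakrishna [1] made refinement quantitative. In their game, Player 2 may answer an action by a different one at a price, and the distance is the limit average or the discounted sum of the prices that Player 1 can force. They prove a triangle inequality, and they prove that composition with a third interface does not increase the distance. Used on one component after another, these results bound the distance between two systems by a sum of component distances.

We ask how far this method can be improved. What is the best bound in terms of the component distances? Can the true distance be found without building the product?

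The second question looks easy for components that never communicate. Refinement is then checked componentwise, and the limit-average distance is the largest component distance. Discounting behaves differently. Suppose that in component A, Player 1 can choose between the penalty sequences $1000\ldots$ and $011000\ldots$, while component B offers only the second. With a discount of $0.64$ per round, both components have value $1.0496$. On two copies of B, the best he can do is $011011000\ldots$, worth about $1.32$. On A and B together he takes the option that was worse in isolation and obtains $1011000\ldots$, worth about $1.67$.

Our results hold for non-blocking components, with substitutions only among the unshared actions of one component, and with penalties in $\{0,\ldots,W\}$.

First, we replace the sum by optimal bounds. For limit-average distances below $W$, the quantity that adds up is $d/(W-d)$, and it adds up only over the participants of a single action. With pairwise communication, the composed distance is therefore at most twice the largest component distance, however many components there are. If no component is isolated, every rational value allowed by our bound occurs. For the discounted objective, with distances scaled to $[0,1]$, the bound is $1-\prod_i(1-d_i)$.

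Second, we determine, for every fixed $W$ and rational $\lambda$, when the discounted distance of non-communicating components can be computed efficiently. The problem is polynomial if $(W+1)\lambda^2\le1$. Otherwise, exact comparison with a rational is EXPTIME-complete, so unconditionally no polynomial-time method computes the distance. For unit penalties the threshold is $\lambda=1/\sqrt2$. Hardness then holds when each component uses the error model of the introductory example of [1], in which every substitution costs 1.

**Related work.** Simulation distances were introduced in [2]. Bounds on distances under composition are known for quantitative modal specifications [4, 5]. Gebler, Larsen and Tini [6] prove tight bounds, some of product form, for bisimulation metrics on probabilistic processes. Game algorithms for distances between explicitly given systems appear in [1, 7].

Boolean simulation between synchronized products is EXPTIME-hard [8]. The closest lower bound is due to Muscholl and Walukiewicz [9]. They prove EXPTIME-hardness of simulation by an asynchronous product of deterministic automata with overlapping alphabets, and they show that their problem is polynomial for disjoint alphabets. Our lower bound holds for disjoint alphabets.

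Without communication, our game is an adversarial analogue of a bandit superprocess, where locally optimal decisions are known to fail globally [11, 12]. We borrow the interchange argument behind the Gittins index [10], lazy expansions in non-integer bases [13], and the usual device of letting one player punish illegal moves of the other [14].

## 2 Networks of Interfaces

### 2.1 Broadcast Interface Automata

We recall the definitions of [1]. A *broadcast interface automaton* (BIA) is a finite transition system with an initial state and disjoint input and output alphabets. It is deterministic on inputs.

Two BIAs are *composable* if they have no common input and no common output. In their product, common actions are synchronized and become outputs, and the other actions are interleaved. A product state is an *error state* if one side can output a common action that the other does not accept. It is *compatible* if no error state is reachable from it by outputs. If the initial state is compatible, the composition $F\parallel F'$ is the product without the input transitions that lead from compatible to incompatible states.

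### 2.2 Quantitative Interface Simulation Games

Fix an integer $W\ge1$. An *error model* $M$ assigns to any two inputs, and to any two outputs, a penalty in $\{0,\ldots,W\}$ or the symbol $\bot$ (forbidden). It vanishes on the diagonal and satisfies the triangle inequality. A *pair* $(F,G,M)$ consists of a requirement BIA $F$, an implementation BIA $G$ with the same alphabets, and an error model.

The game of a pair is played in *rounds*. Player 1 takes an input transition of $F$ or an output transition of $G$, with some label $\sigma$. Player 2 answers in the other automaton by a transition with a label $\sigma'$ such that $M(\sigma',\sigma)\ne\bot$, and she pays this penalty. If Player 1 has no move, nothing more is paid.

The pair is *non-blocking* if in every reachable position the player to move has a move. The error sink of [1] is then unreachable.

A play yields a word $z=z_0z_1\ldots$ of penalties. For a discount factor $\lambda\in(0,1)$ and a finite or infinite word $z$, put
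$$\beta=\lambda^2,\qquad \langle z\rangle=\sum_t\beta^tz_t,\qquad \Lambda=\frac{W}{1-\beta}.$$
We call $\langle z\rangle\in[0,\Lambda]$ the *value* of $z$.

In [1], round $t$ consists of two edges, of weights $0$ and $2z_t$. Hence the limit-average distance $d$ is the value of the game with payoff $\liminf_n\frac1n\sum_{t<n}z_t$. The discounted distance is $2\lambda D$, where $D$ is the value of the game with payoff $\langle z\rangle$. We drop the constant $2\lambda$ and call $D$ the discounted distance.

**Theorem 1** ([15, 16]). *In finite limit-average and discounted games, both players have optimal positional strategies. For a fixed rational discount factor, optimal positional strategies of a discounted game can be computed in polynomial time.*

### 2.3 Networks

Consider non-blocking pairs $(F_i,G_i,M_i)$, $1\le i\le k$. Let $E(\sigma)$ be the set of indices $i$ whose alphabet contains $\sigma$. The action $\sigma$ is *shared* if $|E(\sigma)|\ge2$. The pairs form a *network* if:

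- $F=F_1\parallel\cdots\parallel F_k$, composed from left to right, is defined;
- $M_i(\sigma,\sigma')=\bot$ whenever $\sigma\ne\sigma'$ and one of them is shared.

The composition theorem of [1] restricts error models in a similar way. Let $G=G_1\parallel\cdots\parallel G_k$, and let $M$ be the union of the $M_i$, with all other substitutions forbidden. We write $d,D$ for the distances of $(F,G,M)$ and $d_i,D_i$ for those of the components.

A network is *independent* if it has no shared action. In its game, Player 1 repeatedly selects a component, and one round is played there. The next lemma describes the general case. Its proof follows that of the composition theorem in [1].

**Lemma 2.** *In every network, $G$ is defined and Player 2 is never stuck. A round on $\sigma$ consists of one round in the game of each component $i\in E(\sigma)$, and it has penalty $0$ if $\sigma$ is shared. Player 2 can follow any given strategies in all component games simultaneously.*

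*Proof.* We treat $k=2$, using only that Player 2 is never stuck in either component. The general case then follows by induction.

Call a position $((p_1,p_2),(q_1,q_2))$ *good* if $(p_1,p_2)$ is compatible and each $(p_i,q_i)$ is reachable in game $i$. The initial position is good.

At a good position, suppose that $G_j$ outputs $\sigma$, and take any answer of Player 2 in game $j$. If $\sigma$ is not common to the two components, the answer is a transition of the product. If it is common, the answer has label $\sigma$. The other requirement $F_i$ then accepts $\sigma$, because $(p_1,p_2)$ is not an error state. So does $G_i$, because Player 2 is not stuck in game $i$. These two input transitions are unique, and they form a round of game $i$.

Thus $(q_1,q_2)$ is not an error state. Since outputs preserve compatibility, the new position is again good. Repeating the argument along any sequence of outputs shows that $(q_1,q_2)$ is compatible. In particular, $G$ is defined.

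An input transition of $F$ moves one component $j$ and leads to a compatible state. Any answer in game $j$ therefore leads to a good position. The implementation state of that position is compatible, so the answer was not removed from $G$. In all cases, the answers available to Player 2 are exactly those available in game $j$. ∎

## 3 Optimal Bounds under Composition

### 3.1 Limit Average

For $0\le x<W$, let $o(x)=x/(W-x)$.

**Theorem 3.**

1. *In every network with $d_1,\ldots,d_k<W$, we have $d<W$ and*
$$o(d)\le\max_\sigma\sum_{i\in E(\sigma)}o(d_i).$$
2. *Let $\mathcal E$ be a family of sets of size at least two whose union is $\{1,\ldots,k\}$. Let $d,d_1,\ldots,d_k\in[0,W)$ be rationals with $o(d)\le\max_{E\in\mathcal E}\sum_{i\in E}o(d_i)$. Then some network has these distances and satisfies $\{E(\sigma):\sigma\text{ shared}\}=\mathcal E$.*

*Proof.* (1) Let $K$ be the right-hand side. Player 2 follows optimal positional strategies in all components. Consider the first $n$ rounds of a play, and suppose that component $i$ takes part in $n_i$ of them, with total penalty $e_i$.

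Every cycle reachable under her strategy in game $i$ has mean at most $d_i$. Hence $e_i\le d_in_i+O(1)$, or equivalently
$$e_i\le o(d_i)\,(Wn_i-e_i)+O(1).$$
Here $Wn_i-e_i$ is the sum of the nonnegative numbers $W-z_t$ over the rounds in which $i$ takes part. Shared rounds are free, so the total penalty is $e=\sum_ie_i$. Summing over $i$ gives $e\le K(Wn-e)+O(1)$. Therefore $d\le WK/(1+K)$, which is the claim.

(2) Let $E^*$ attain the maximum. Choose an integer $b\ge1$ such that $b\,o(d)$ and all $a_i=b\,o(d_i)$ are integers. For $i\in E^*$, choose integers $0\le a_i'\le a_i$ with sum $b\,o(d)$.

Component $i$ has private outputs $x_i,y_i$, interchangeable at penalty $W$. Each $E\in\mathcal E$ has two *dormant* actions. One is an output of the smallest member of $E$, and the other is an output of the second smallest. Each is an input of the remaining members and labels no transition of its owner. A further action *tick* is an output of the smallest member of $E^*$ and an input of its other members.

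The automaton $G_i$ consists of the following parts:

- A transition on a dormant input leads from the initial state to a separate cycle, which has $a_i$ transitions $y_i$ and $b$ transitions $x_i$.
- If $i\in E^*$, a second cycle starts at the initial state. It has $b$ ticks followed by $a_i'$ transitions $y_i$.
- If *tick* is an input of $G_i$, every state without a tick transition has a tick self-loop.

The automaton $F_i$ is $G_i$ with each label $y_i$ replaced by $x_i$. Every shared action is owned by one of its first two participants, so the automata are composable from left to right. There are no error states.

All answers of Player 2 exist and are forced. The distance of component $i$ is thus its largest cycle mean, $Wa_i/(a_i+b)=d_i$. In the composition, dormant actions never occur. Player 1 obtains at most $\sum_i a_i'=b\,o(d)$ errors per $b$ ticks, and he can obtain exactly that many. The composed distance is $W\,o(d)/(1+o(d))=d$. ∎

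For independent networks, part 1 gives $d=\max_id_i$, since Player 1 may stay in one component.

### 3.2 Discounted Sum

We use the inequality of Harris [17]: if events are increasing in finitely many independent real random variables, then the probability of their intersection is at least the product of their probabilities.

**Theorem 4.** *In every network,*
$$1-D/\Lambda\ \ge\ \prod_i\,(1-D_i/\Lambda).$$
*For all natural numbers $n_1,\ldots,n_k$, equality holds in some independent network with $D_i/\Lambda=1-\beta^{n_i}$.*

*Proof.* Let Player 2 play optimally in all components, and let $z$ be a finite prefix of the resulting word. Give its rounds independent variables $\xi_t$, equal to $-1,0,1$ with probabilities $(1-\beta)z_t/W$, $\beta$ and $(1-\beta)(1-z_t/W)$. Along any subsequence $x$ of $z$, the probability that a nonzero variable exists and the first one equals $-1$ is $\langle x\rangle/\Lambda$.

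Let $A_i$ be the complementary event for the rounds of component $i$. It is increasing and has probability at least $1-D_i/\Lambda$. If all $A_i$ hold, so does the corresponding event for $z$. Hence $1-\langle z\rangle/\Lambda\ge\prod_i(1-D_i/\Lambda)$, and the bound follows.

For equality, let component $i$ have a single play, with word $W^{n_i}0^\omega$. Player 1 then obtains $W^{n_1+\cdots+n_k}0^\omega$. ∎

These equality cases become dense as $\lambda\to1$. So no smaller continuous function of the numbers $D_i/\Lambda$ bounds $D/\Lambda$ for all $\lambda$.

## 4 Complexity of Independent Networks

In this section $W$ and a rational $\lambda$ are fixed. After two lemmas on words, we treat the two sides of the threshold in Theorems 7 and 12.

### 4.1 Shuffles

For a finite word $x$, let $f_x(v)=\langle x\rangle+\beta^{|x|}v$, so that $\langle xy\rangle=f_x(\langle y\rangle)$. If $x$ is nonempty, $f_x$ is an increasing contraction. Its fixed point $r(x)=\langle x^\omega\rangle$ is the *rate* of $x$. We have
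$$\langle xy\rangle-\langle yx\rangle=(1-\beta^{|x|})(1-\beta^{|y|})\,(r(x)-r(y)).\tag{1}$$
Thus sorting the factors of a concatenation by decreasing rate does not lower its value.

Put
$$S_\theta(x)=f_x(\theta)-\theta=\sum_t\beta^t\bigl(x_t-(1-\beta)\theta\bigr).$$
This number has the sign of $r(x)-\theta$, and $S_\theta(xy)=S_\theta(x)+\beta^{|x|}S_\theta(y)$. A finite word is *$\theta$-low* if $S_\theta\le0$ on all its prefixes. It is *$\theta$-high* if $S_\theta\ge0$ on all its suffixes. A *shuffle* of finite words interleaves all their letters, keeping the order within each word.

The next two lemmas are a deterministic form of the interchange argument of [10].

**Lemma 5.** *(a) A shuffle of $\theta$-low words is $\theta$-low. (b) If $x$ is $\theta$-high and $y$ is $\theta$-low, every shuffle $z$ of $x$ and $y$ satisfies $\langle z\rangle\le\langle xy\rangle$.*

*Proof.* A word $x$ contributes $\sum_t\alpha_t\beta^t(x_t-(1-\beta)\theta)$ to $S_\theta$ of a shuffle. Here $\alpha_t$ is $\beta$ raised to the number of letters of other words that precede $x_t$. The $\alpha_t$ are positive and nonincreasing. By summation by parts, the contribution is a nonnegative combination of the values of $S_\theta$ on prefixes of $x$. A prefix of a shuffle is a shuffle of prefixes, so (a) follows.

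For (b), the numbers $1-\alpha_t$ belonging to $x$ are nonnegative and nondecreasing. Summation by parts over suffixes shows that $x$ contributes at most $S_\theta(x)$. The numbers $\alpha_t-\beta^{|x|}$ belonging to $y$ are nonnegative and nonincreasing, so $y$ contributes at most $\beta^{|x|}S_\theta(y)$. Hence $S_\theta(z)\le S_\theta(xy)$. The two words have equal length, so (b) follows. ∎

**Lemma 6.** *From $\theta$-high words $u_1,\ldots,u_k$ one can compute in polynomial time a shuffle $U$ of them with the following property. If $v_1,\ldots,v_k$ are $\theta$-low and $z$ is a shuffle of $u_1v_1,\ldots,u_kv_k$, then $\langle z\rangle\le\langle UV\rangle$ for some shuffle $V$ of the $v_i$.*

*Proof.* We use induction on $\sum_i|u_i|$. If it is $0$, take $V=z$. Otherwise choose a word $u$ of the largest rate $\mu$ among the nonempty prefixes of the $u_i$. Say $u_1=uu_1'$.

Since $\mu\ge r(u_1)\ge\theta$, all words $u_iv_i$ are $\mu$-low. Since $S_\mu(u)=0$, it follows that $u$ is $\mu$-high and $u_1'v_1$ is $\mu$-low. Delete the letters of $u$ from $z$, and call the result $z'$. It is a shuffle of $u_1'v_1,u_2v_2,\ldots,u_kv_k$. By Lemma 5, $z'$ is $\mu$-low and $\langle z\rangle\le\langle uz'\rangle$. Let $U$ begin with $u$, and continue with the $\theta$-high words $u_1',u_2,\ldots,u_k$. ∎

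### 4.2 Below the Threshold

When $(W+1)\beta<1$, one unit of penalty outweighs all later rounds together. Both players then compare plays lexicographically, and their best choices in a component do not depend on the context.

**Theorem 7.** *If $(W+1)\lambda^2\le1$, the discounted distance $D$ of an independent network is computable in polynomial time. If $(W+1)\lambda^2<1$, it is determined by $D_1,\ldots,D_k$.*

*Proof.* Suppose first that the inequality is strict. Then $\beta\Lambda<1$, so the value of an infinite word is strictly increasing in the lexicographic order.

Let $x_i$ be the word produced by optimal positional strategies in game $i$. It is the unique infinite word of value $D_i$, and it has at most as many distinct suffixes as the game has positions. The strategy of Player 1 guarantees a word lexicographically at least $x_i$. That of Player 2 guarantees a word at most $x_i$.

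A schedule $s\in\{1,\ldots,k\}^\omega$ defines an interleaving $z(s)$ of the $x_i$. Suppose that a play has schedule $s$ and that its word differs from $z(s)$. The first difference is also the first deviation of some component $i$ from $x_i$. It is upward if Player 1 uses his component strategies, and downward if Player 2 uses hers. Hence
$$D=\sup_s\langle z(s)\rangle,$$
which depends only on the $D_i$.

To compute this supremum, take the least suffix of each $x_i$, and let $y$ be the greatest of these $k$ words. Say $y$ comes from $x_1$, and put $\mu=\langle y\rangle$. Write $x_i=u_iy_i$, where $u_i$ is shortest such that $\langle y_i\rangle\le\mu$. Then $y_1=y$. Moreover:

- Each $u_i$ is $\mu$-high, since a nonempty suffix $u$ of $u_i$ satisfies $f_u(\mu)\ge\langle uy_i\rangle>\mu$.
- Each prefix of $y$ is $\mu$-low, since $y=vy'$ implies $\langle y'\rangle\ge\mu$ and hence $f_v(\mu)\le\mu$.

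Let $U$ be given by Lemma 6. The word $Uy$ is of the form $z(s)$, so $D\ge\langle Uy\rangle$.

For the converse, replace every $y_i$ by $y$. This does not decrease any $z(s)$ lexicographically. A finite prefix of the new interleaving extends to a shuffle of words $u_iv_i$, where the $v_i$ are prefixes of $y$. By Lemmas 5 and 6, its value is at most $\langle UV\rangle$ for a $\mu$-low word $V$. Such a word has $\langle V\rangle\le\mu$. Therefore $D=\langle Uy\rangle$, and by Theorem 1 this is computable in polynomial time.

If $(W+1)\lambda^2=1$, compute $Uy$ for the discount factor $\lambda/2$. In the lexicographic order, Player 1 can guarantee at least $Uy$ and Player 2 at most $Uy$. The value for $\lambda$ is nondecreasing in this order, so again $D=\langle Uy\rangle$. ∎

### 4.3 Blocks

From now on $(W+1)\beta>1$. Equivalently, the number $\kappa=\Lambda-1/\beta$ is positive. We construct words whose values can be tuned precisely and which Player 1 gains nothing by interrupting.

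Fix positive integers $g,m,h$ with
$$\beta^g\Lambda<\kappa,\qquad \beta^m\Lambda\le\beta^g,\qquad \beta^h\le1-\beta.$$
The constant $h$ may be as large as we wish, and Section 4.4 imposes one more lower bound on it. Put
$$\theta=\beta^m\Lambda,\qquad J=[\theta-\beta^{m+h-1},\ \theta].$$
A *block* is a word $0^mW^hu$ of even length, where $u$ is nonempty, has no factor $0^g$, and does not end in $0$.

**Lemma 8.** *Given a rational $v\in J$ and an even $n>m+h$, one can compute, in time polynomial in $n$ and the size of $v$, a block of length $n$ such that every word beginning with it has value within $\Lambda\beta^{n-1}$ of $v$.*

*Proof.* Write $v=f_{0^mW^h}(v_0)$, so that $v_0\in[\kappa,\Lambda]$. Given $v_t\in[\kappa,\Lambda]$, let $c_t$ be the least natural number such that $v_{t+1}=(v_t-c_t)/\beta$ is at most $\Lambda$. This is the lazy expansion [13].

We have $c_t\le W$, because $(\Lambda-W)/\beta=\Lambda$. If $c_t=0$, then $v_{t+1}\ge v_t\ge\kappa$. If $c_t>0$, minimality gives $v_{t+1}>\Lambda-1/\beta=\kappa$. So all $v_t$ lie in $[\kappa,\Lambda]$, and $v=\langle0^mW^hc_0c_1\ldots\rangle$.

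A run of $g$ zeros among the $c_t$ would produce a remainder of at least $\kappa/\beta^g>\Lambda$, which is impossible. Keep the first $n-1$ letters of $0^mW^hc_0c_1\ldots$ and append $W$. ∎

**Lemma 9.** *Let $z$ be a shuffle of blocks $b_1,\ldots,b_n$. Suppose that for some $j\le m+h$, the $j$-th letters of the blocks occur in $z$ in this order. Then $\langle z\rangle\le\langle b_1\cdots b_n\rangle$.*

*Proof.* Every block is $\theta$-low. This is clear for prefixes consisting of zeros, and any other prefix $0^my$ satisfies $f_{0^my}(\theta)\le\beta^m\Lambda=\theta$.

Every proper suffix of a block is $\theta$-high, because every nonempty proper suffix has value at least $\theta$. Indeed, if it contains all of the initial factor $W^h$, its value is at least $\beta^{m-1}\Lambda(1-\beta^h)\ge\theta$. Otherwise it has a nonzero letter among its first $g$ letters, and its value is at least $\beta^g\ge\theta$.

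Next we reduce to $j=1$. For each $l<j$, the $l$-th letters of all blocks are equal. Reassign their occurrences in $z$ to $b_1,\ldots,b_n$ from left to right. Every prefix of $z$ contains at least as many $l$-th letters as $(l+1)$-th letters, so the order within each block is respected. Thus we may assume that the blocks start in the order $b_1,\ldots,b_n$.

Write $z=z'z''$, where $z''$ begins with the first letter of $b_n$. Then $z''$ is a shuffle of $b_n$ with proper suffixes of the other blocks. Lemma 6 gives $\langle z''\rangle\le\langle Ub_n\rangle$, where $U$ is a shuffle of these suffixes. The word $z'U$ is a shuffle of $b_1,\ldots,b_{n-1}$ in which the blocks start in order. Induction on $n$ finishes the proof. ∎

We now build a test that compares two bits held by different components. Each component contributes either two blocks $X,Z$ or a single block $Y$, which is worth slightly more than $XZ$. Player 1 does best when he receives one contribution of each kind, because he can then place $Y$ between $X$ and $Z$.

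**Lemma 10.** *In time polynomial in $N$, one can compute an integer $\ell$, a rational $\varepsilon>0$, blocks $T,X_c,Z_c$ of length $\ell$, and blocks $Y_c$ of length $2\ell$, for $1\le c\le N$, such that:*

1. *$r(T)>r(X_1)>r(Y_1)>r(Z_1)>r(X_2)>\cdots>r(Z_N)$;*
2. *$\langle X_cY_cZ_c\rangle$ exceeds both $\langle X_cX_cZ_cZ_c\rangle$ and $\langle Y_cY_c\rangle$ by at least $\beta^{2\ell}\varepsilon$;*
3. *if a word beginning with $T$ has value $v$, then $[v-\varepsilon,v]\subseteq J$.*

*Proof.* Let $\delta=\beta^{m+h-1}/(2N+2)$. Let $\ell$ be the least even number for which $\varepsilon=\Lambda\beta^{\ell-1}$ is below $\delta/12$. Since $\Lambda>1$, we have $\ell>m+h$, and $\gamma=\beta^\ell$ is below $1/2$.

Obtain $T$, $X_c$ and $Z_c$ from Lemma 8, with targets $\theta-\delta$, $\theta-2c\delta$ and $\theta-(2c+1)\delta$. Every word beginning with one of these blocks has value within $\varepsilon$ of its target. This proves item 3 and orders the rates of these blocks.

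Fix $c$ and omit it from the notation. We have $\Delta=\langle X\rangle-\langle Z\rangle\ge\delta-2\varepsilon>10\varepsilon$. The number $\langle XZ\rangle+2\gamma\varepsilon$ lies in $J$. Obtain $Y$ from Lemma 8 with this target and length $2\ell$. The error is at most $\gamma\varepsilon$, so $\eta=\langle Y\rangle-\langle XZ\rangle$ lies in $[\gamma\varepsilon,3\gamma\varepsilon]$. Now
$$\langle XX\rangle-\langle Y\rangle=\gamma\Delta-\eta>0,\qquad \langle Y\rangle-\langle ZZ\rangle=\Delta+\eta>0.$$
For words of equal length, rates are ordered as values are, so item 1 follows. Finally,
$$\langle XYZ\rangle-\langle XXZZ\rangle=\gamma\eta\ge\gamma^2\varepsilon,$$
$$\langle XYZ\rangle-\langle YY\rangle=\gamma(1-\gamma)\Delta-(1-\gamma+\gamma^2)\eta\ \ge\ 5\gamma\varepsilon-3\gamma\varepsilon\ \ge\ \gamma^2\varepsilon.$$
This proves item 2. ∎

### 4.4 Above the Threshold

**Cell games.** Fix a finite alphabet $\Gamma$ with a boundary symbol and some *goal* symbols. Fix also a set of rules $(a,b,c)\to(b_0,b_1)$ that includes all *idle* rules $(a,b,c)\to(b,b)$.

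An instance is a row of $k\ge2$ cells holding non-goal symbols, placed between two fixed boundary symbols. A rule is *applicable* at a cell if the cell holds $b$ and its neighbours hold $a$ and $c$. In each step, Player 1 chooses a cell and an applicable rule, and Player 2 writes $b_0$ or $b_1$ into that cell. Player 1 wins if a goal symbol is ever written.

**Lemma 11.** *For some fixed alphabet and rules, deciding the winner of a cell game is EXPTIME-hard.*

*Proof.* Alternating polynomial space equals EXPTIME [18]. By padding, acceptance is EXPTIME-hard for some fixed one-tape alternating machine with binary branching that stays within its input. A cell stores a tape letter and at most one flag. The non-idle rules are as follows.

1. A cell flagged $\mathit{head}(q)$ executes a machine transition, rewrites its letter, and takes the flag $\mathit{send}(q',\mathit{dir})$. An existential state has one rule for each transition, with $b_0=b_1$. A universal state has one rule offering both transitions.
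2. An unflagged cell addressed by a neighbour's flag $\mathit{send}(q',\mathit{dir})$ takes the flag $\mathit{recv}(q')$.
3. A sending cell whose addressee has a $\mathit{recv}$ flag drops its own flag.
4. A cell flagged $\mathit{recv}(q')$ with no sending neighbour takes the flag $\mathit{head}(q')$.

From a row encoding a machine configuration, these rules can fire only in this cyclic order, and each cycle performs one machine step. The goal symbols are those flagged $\mathit{head}(q)$ with $q$ accepting. ∎

**Block automata.** We describe components at the level of blocks. A *block automaton* has finitely many nodes. At a non-terminal node, Player 1 chooses an *option*, and Player 2 then chooses one of at most three *replies* to it. The reply determines a block, which is emitted, and the next node. A terminal node emits $0^\omega$ or $W^\omega$. Our nodes will have at most $2^\nu$ options, for a constant $\nu\ge1$ determined by the rules of Lemma 11. We take $h\ge2\nu+4$.

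Every such automaton is realized by a non-blocking pair, as follows. The inputs are $a_0,\ldots,a_W,a_W'$ and the outputs are $x_0,\ldots,x_W,x_W'$. The *weight* of an action is its subscript. Substituting one input for a different input, or one output for a different output, costs the larger of the two weights. This is an error model, and for $W=1$ it charges 1 for every substitution.

The requirement is the two-state cycle $a_0?\,x_0!$. The implementation is deterministic. It starts in a state that has only inputs, and it alternates between such states and states that have only outputs. A play is thus a walk in the implementation, in which Player 2 chooses the input transitions and Player 1 the output transitions. Each penalty is the weight of the transition taken.

From each non-terminal node, the implementation has a path of $m$ transitions of weight $0$, followed by a tree of depth $h$ whose transitions have weight $W$. Each player has two actions of weight $W$, and so can spell one bit in every two levels of the tree. Player 1 spells his option in the first $2\nu$ levels, and Player 2 spells her reply in the next four. Unused branches are omitted. From each leaf, a path spells the rest of the block and leads to the next node. Terminal nodes become cycles of length two. Blocks have even length, so the alternation is consistent.

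In the reduction, each cell becomes a component. A component cannot see its neighbours, so Player 1 may propose rules that are not applicable. Player 2 may challenge a proposal, and the value of the rest of the play then reveals who was right.

**Theorem 12.** *Fix an integer $W\ge1$ and a rational $\lambda\in(0,1)$ with $(W+1)\lambda^2>1$.*

1. *The discounted distance of an independent network is not determined by the component distances, even for $k=2$.*
2. *Given an independent network and a rational $\rho$, deciding whether $D\le\rho$ is EXPTIME-complete. This holds even if all $G_i$ are deterministic, all $F_i$ are copies of one two-state BIA, and all $M_i$ are copies of one fixed error model.*

*Proof.* (1) Take $X,Y,Z$ from Lemma 10 with $N=1$. In block automaton A, Player 1 chooses between $XZ0^\omega$ and $Y0^\omega$. Block automaton B emits $Y0^\omega$. Both have distance $\langle Y\rangle$, because $\langle Y\rangle>\langle XZ\rangle$.

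Deleting zeros from a word does not lower its value. Hence, by Lemma 9, two copies of B have distance $\langle YY\rangle$. The network of A and B has distance at least $\langle XYZ\rangle>\langle YY\rangle$.

(2) Membership in EXPTIME follows by applying Theorem 1 to the product game. For hardness, take an instance of the cell game of Lemma 11 with $k$ cells.

*Tests.* Introduce a test $c=(i,j,a)$ for every ordered pair $(i,j)$ of adjacent cells and every $a\in\Gamma$. Number the tests $1,\ldots,N$ and apply Lemma 10.

A *proposal* for a cell holding $b$ is a rule with middle symbol $b$. For the two outer cells, the rule must have the boundary symbol on the outer side. The other symbols on the left side of the rule are its *claims* about the neighbours. Proposals contribute to the test $c=(i,j,a)$ as follows:

- A proposal for cell $i$ contributes $Y_c$ if it claims that cell $j$ holds $a$. Otherwise it contributes $X_c,Z_c$.
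- A proposal for cell $j$ contributes $X_c,Z_c$ if its middle symbol is $a$. Otherwise it contributes $Y_c$.

Take one proposal for each cell of a row. Sorted by rate, the contributions to test $c$ form $X_cY_cZ_c$, $X_cX_cZ_cZ_c$ or $Y_cY_c$. Each of these words has length $4\ell$. The first form occurs in all tests if and only if all the proposals are applicable.

Put
$$C=X_1Y_1Z_1\cdots X_NY_NZ_N,\qquad R=\langle T^kC\rangle,\qquad \zeta=\beta^{(k+4N)\ell}\varepsilon.$$
By Lemma 10(2), the following holds.

> (∗) If some proposal is not applicable, then $T^k$ followed by all contributions, sorted by rate, has value at most $R-\zeta$.

By Lemma 10(3), $R-\zeta/2\in J$. Lemma 8 therefore gives a block $L$ of polynomial length whose rate $\rho=r(L)$ satisfies $R-\zeta<\rho<R$. Also $R<r(T)$, because $T^kC$ is a finite concatenation of blocks of rate at most $r(T)$. In particular, $f_T(\rho)>\rho$.

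*The network.* Component $i$ is a block automaton with a node for each symbol of $\Gamma$. It starts at the initial symbol of cell $i$. Goal nodes are terminal and emit $W^\omega$. At any other symbol $b$, the options are the proposals with middle symbol $b$. There are three replies:

- Player 2 *accepts* with $b_0$ or with $b_1$. The component emits $L$ and moves to the chosen symbol.
- Player 2 *challenges*. The component emits $T$. Then, through nodes without choices, it emits the contributions of the proposal in order of decreasing rate, and finally $0^\omega$.

We realize the components over disjoint alphabets. The construction takes polynomial time. We show that $D>\rho$ if and only if Player 1 wins the cell game.

*(a) Player 1 wins the cell game.* He plays whole blocks at a time, and he follows his winning strategy for as long as Player 2 accepts. If she never challenges, he obtains a word $L^nW^\omega$. Its value exceeds $\rho$, because $\Lambda>\rho$ and $f_L$ is strictly increasing with fixed point $\rho$.

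Suppose that she challenges. We regard the row of cells as frozen from then on. Player 1 completes the block $T$ and visits the other components in turn. In each one he repeats the applicable idle rule until she challenges it, and he then completes the block $T$. If all components get challenged, he goes on to play $C$. This is possible because all $k$ challenged proposals are applicable.

Consider the moment just after a block $T$ at which $j$ components remain unchallenged. We claim that the rest of the play has value at least $\min(\langle T^jC\rangle,\rho)$. This is clear for $j=0$. For $j>0$, the rest either equals $L^\omega$, which has value $\rho$, or begins with $L^nT$ for some $n$. The claim then follows by induction from $f_T(\rho)>\rho$ and $f_L(v)\ge\min(v,\rho)$.

The part of the play that starts with the first block $T$ thus has value at least $\min(R,f_T(\rho))>\rho$. Only copies of $L$ precede it, so the whole play has value above $\rho$. This holds in particular against an optimal strategy of Player 2. Hence $D>\rho$.

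*(b) Player 2 wins the cell game.* Now Player 1 may interleave the components arbitrarily. Call the $(m+2\nu)$-th letter of each block its *mark*. When a mark is played, the option of Player 1 is known, and Player 2 decides on her reply at that moment.

She maintains a row of cells. As long as all proposals have been applicable, she accepts according to her winning strategy and updates the row. She challenges the first proposal that is not applicable, and every proposal after it. So no goal node is ever entered, and the row does not change after the first challenge.

Take any finite prefix of a play. Extend it so that all started blocks are completed, and delete the zeros emitted by terminal nodes. Neither step lowers its value. By Lemma 9, the value is at most that of the concatenation of its blocks in the order of their marks.

If there was no challenge, this concatenation is $L^n$, which has value at most $\rho$. Otherwise it is $L^nw$, where $w$ consists of one block $T$ for each challenged component and some of the contributions of the challenged proposals.

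Choose any proposal for each unchallenged cell of the frozen row. Append to $w$ the missing copies of $T$ and all missing contributions, and sort the blocks by rate. By (1), this does not lower the value. The first challenged proposal is not applicable in the frozen row, so (∗) gives $\langle w\rangle\le R-\zeta<\rho$. Hence $\langle L^nw\rangle\le\rho$.

Every prefix of every play thus has value at most $\rho$, and so $D\le\rho$. ∎

## 5 Case Studies

We illustrate the results on two small examples with $W=1$.

### 5.1 A Ring and a Broadcast Bus

Consider a network of 100 components, each at limit-average distance $1/100$ from its requirement. The sum of the distances is $1$, which says nothing about the system.

If the components form a ring in which only neighbours share actions, Theorem 3 gives $o(d)\le2/99$, that is, $d\le2/101$. If one action is broadcast to all of them, it gives $d\le100/199$. Both bounds are attained. The difference arises because a broadcast round counts as an error-free round in every participant, but only once in the composition.

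### 5.2 A Recurring Fault and a Start-up Fault

Let $\lambda=2/3$, which is below the threshold. Consider two independent components whose distances are the values of the words $(001)^\omega$ and $010001\,0^\omega$. By Theorem 7, nothing else about the components matters.

The algorithm finds $y=(001)^\omega$ and $U=01$, so $D=\langle01(001)^\omega\rangle$. Player 1 collects the first start-up fault and then stays with the recurring fault. The second start-up fault never contributes to the distance.

## 6 Conclusion

**Summary.** For networks of non-blocking pairs with error-free communication, we replaced the sum of the component distances by optimal bounds. For components that do not communicate, and for fixed $W$ and rational $\lambda$, the discounted distance is computable in polynomial time exactly when $(W+1)\lambda^2\le1$. Above this threshold, discounting alone couples the components strongly enough to simulate alternating polynomial space.

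**Future work.** Theorem 12 concerns exact comparison. Any fixed additive error can be achieved in polynomial time by exploring a bounded number of rounds, and we do not know whether the running time can also be polynomial in the inverse of the error. Our threshold applies to the class of all error models with penalties up to $W$. An individual error model whose penalties have gaps, such as $\{0,1,100\}$, may have a different threshold.
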